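# Paying by the Outdegree: Tight Query Bounds for Learning Symbolic Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many membership and equivalence queries are needed to learn a symbolic finite automaton whose guards are learnable from counterexamples. Suppose the target has $n$ states and outdegree $k$, the guards of one state can be learned from $t$ counterexamples, and counterexample words have length at most $m$. Argyros, Stais, Kiayias and Keromytis gave the bound $O(nt(n+\log m))$. We reduce it to $O(nt(k+\log m)+kn^2)$, so that the complexity of the guards no longer multiplies $n^2$. We prove that this is optimal in all four parameters for learners with polynomially many hypothesis states, even randomized ones. For hypotheses of unrestricted size we show that the optimum is $\Theta(nt\log(km)+nk\log n)$.**

**For regular expression filters our learner runs in polynomial time. For every guard family closed under merging, a polynomial time version comes within a logarithmic factor of the new bound. In the later model of Argyros and D'Antoni, our method improves both query bounds of the MAT\* algorithm by a factor of $\Omega(n)$.**

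## I. Introduction

An auditor who can only submit strings to a filter may still hope to reconstruct it by automata learning [2]. Classical learners examine every letter at every state, which is impractical over an alphabet such as Unicode. Symbolic finite automata (SFAs) avoid this by labelling transitions with predicates, called guards.

The main theorem of Argyros et al. [1, Theorem 1] reduces learning an SFA to learning the guards of a single state. If those guards can be learned from $t$ counterexamples, the theorem bounds the number of queries by

$$O(n^2t+nt\log m).$$

The first term arises because each of the $nt$ guard counterexamples is compared with all $n$ states. Yet a state of outdegree $k$ has only $k$ successors, so one would like to compare with those alone.

There are two obstacles. The successors are not known in advance. Moreover, until they have been told apart, the learner sees only unions of guards, and a learner for the guards promises nothing about unions. We overcome both and obtain

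$$O\big(nt(k+\log m)+kn^2\big). \tag{1}$$

Since $k\le\min(n,t)$, this is never worse than the earlier bound. For constant $k$, $t=n$ and polynomial $m$, it replaces $n^3$ by $n^2\log n$.

### A. Limitations

For an arbitrary guard family, (1) is a query bound and our learner may take exponential time. The polynomial time versions need the assumptions of Section IV. Our hypotheses use Boolean combinations of the predicates produced by the guard learner.

The lower bounds are proved for one natural guard family, with $k\ge4$ and $m$ at least a constant multiple of $\log n$. Particular families can be easier. We report no experiments.

### B. Contributions

**Learning Algorithm:** We prove (1) for every guard family that is learnable in the sense of [1], using hypotheses with at most $n$ states (Theorem 1).

**Efficient Versions:** We give three polynomial time learners (Theorem 2). One attains (1) for regular expression filters and interval guards. One handles all families closed under merging. The third improves on MAT\* [5].

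**Optimality:** We match (1) with a lower bound for hypotheses with polynomially many states (Theorem 3). We also find the optimum without that restriction (Theorem 4).

Table I compares the bounds. In it, $\Delta$ is the number of transitions, and $C_e,C_m$ are the numbers of equivalence and membership queries made by a predicate learner. Proofs appear in the appendix.

| Setting | Earlier bound | This paper |
|---|---|---|
| Model of [1], polynomially many hypothesis states | $O(nt(n+\log m))$ | $\Theta(nt(k+\log m)+kn^2)$ |
| Model of [1], unrestricted hypotheses | $O(nt(n+\log m))$ | $\Theta(nt\log(km)+nk\log n)$ |
| Model of [5], equivalence queries | $O(n\Delta C_e)$ | $O(\Delta C_e)$ |
| Model of [5], membership queries | $O(n^2\Delta(C_m+C_e\log m))$ | $O(\Delta(C_m+C_e(k+\log m)+n))$ |

TABLE I. Query bounds.

## II. Preliminaries

### A. Symbolic Finite Automata

Predicates over the alphabet $\Sigma$ come from an effective Boolean algebra. That is, we can evaluate them, form Boolean combinations, and find a satisfying letter or decide that there is none. All SFAs are deterministic and complete, so the guards leaving a state partition $\Sigma$.

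We identify the target language $L$ with its indicator function. Its minimal SFA has nonempty guards and at most one transition for each ordered pair of states. It has $n$ states, $\Delta$ transitions and maximum outdegree $k$, so $k\le n\le\Delta\le nk$.

We write $[j]=\{1,\dots,j\}$. For a word $z$, the $i$-th letter is $z_i$ and the suffix after it is $z_{>i}$. Logarithms are to base 2.

### B. Learning Model

A *membership query* on $z$ returns $L(z)$. An *equivalence query* on an SFA $H$ either confirms that $H$ accepts $L$ or returns a word on which they differ. We let $m\ge2$ bound the lengths of these counterexamples.

A *guard family* $\mathcal G$ is a set of finite partitions of $\Sigma$. The target has guards from $\mathcal G$ if the partition at each state of its minimal SFA lies in $\mathcal G$.

A *guard generator* $\mathrm{gen}$ takes a finite sequence of pairs (letter, label). It returns a labelling of $\Sigma$ with finitely many values, described by predicates. Labels are arbitrary integers or bit strings. If the generator reports failure, we treat its output as a constant labelling.

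**Definition 1** (after [1])**.** A *mistake sequence* for a labelling $f$ is a sequence of pairs $(b_i,f(b_i))$ such that, for each $i$, the output of $\mathrm{gen}$ on the first $i-1$ pairs disagrees with $f$ at $b_i$. The family $\mathcal G$ is *$t$-learnable* if, whenever the level sets of $f$ form a partition in $\mathcal G$ with at most $j$ blocks, every mistake sequence for $f$ has length at most $t(j)$.

We take $t(\cdot)$ nondecreasing and abbreviate $t=t(k)$. The learner is given $\mathrm{gen}$ and the function $t(\cdot)$.

Note that $t\ge k$. Indeed, one can present a letter from each of $k$ blocks in turn, each time choosing a new label different from the predicted one.

### C. Discrimination Trees

A *discrimination tree* [4] is a binary tree with a word $e_v$ at each internal node $v$. To *sift* a word $u$, start at the root and move from $v$ to its child number $L(ue_v)$ until a leaf is reached. Words that sift to different leaves reach different states of the target.

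## III. Learning Symbolic Automata

We first separate the discovery of states and transitions from the learning of guards. We then show how to learn the guards while the transitions are still being discovered.

### A. Main Algorithm

**Technical Description.** The learner keeps a set $S$ of access strings and a *global* discrimination tree with leaf set $S$. Each $s\in S$ sifts to its own leaf. Initially $S=\{\varepsilon\}$.

As in the state-local abstractions of Isberner, Howar and Steffen [6], each $s\in S$ also has a *local* tree $T_s$. Write $\mathrm{leaf}_s(b)$ for the leaf of $T_s$ to which $sb$ sifts. Each leaf $\ell$ of $T_s$ stores:

- a *witness* letter $a_\ell$ with $\mathrm{leaf}_s(a_\ell)=\ell$;
- a *destination*, the element of $S$ to which $sa_\ell$ sifts in the global tree.

A new local tree consists of one leaf with an arbitrary witness. A *probe* of a letter $b$ at a node $v$ of $T_s$ is the membership query $sbe_v$. The set $X_v=\{b:L(sbe_v)=1\}$ is a union of guards of the target state reached by $s$.

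Each $s$ runs a *guard strategy*. The strategy may make probes, and it proposes a map $g_s$ from $\Sigma$ to the leaves of $T_s$, described by predicates. It revises its proposal only when notified as below.

The hypothesis $H$ has state set $S$, initial state $\varepsilon$, and final states $\{s:L(s)=1\}$. On letter $b$ it moves from $s$ to the destination of $g_s(b)$.

**Processing Counterexamples.** Given a counterexample $z$, let $s_i$ be the state of $H$ after $i$ letters and put $\alpha_i=L(s_iz_{>i})$. The values $\alpha_0$ and $\alpha_{|z|}$ are known and different. Binary search [3] finds two adjacent unequal values with at most $\lceil\log m\rceil$ queries. This gives a transition of $H$ from $s$ to $s'$ on a letter $b$, and a suffix $e$, such that

$$L(sbe)\ne L(s'e).$$

Let $\ell=g_s(b)$. Probe $b$ at the ancestors of $\ell$, from the bottom up, until an answer points off the path to $\ell$. There are three cases.

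1. *Mistake.* Such an answer occurs at a node $v$. Report $(b,v)$ to the strategy at $s$. The probes just made are charged to that strategy.
2. *New transition.* No such answer occurs, so $\mathrm{leaf}_s(b)=\ell$, and one more query shows $L(sa_\ell e)\ne L(sbe)$. Split $\ell$ by the suffix $e$ into leaves with witnesses $a_\ell$ and $b$. Find the destination of the new witness and notify the strategy.
3. *New state.* Otherwise $L(sa_\ell e)\ne L(s'e)$, although $sa_\ell$ sifts to $s'$. Add $sa_\ell$ to $S$ and split the global leaf $s'$ by $e$. Update each destination equal to $s'$ with one query. Give the new state a local tree and a strategy.

Case 3 changes no existing local tree and disturbs no existing strategy. Only witnesses are ever sifted through the global tree.

**Lemma 1.** *Suppose the strategies together make at most $\tau$ mistakes and are charged at most $\mu$ probes, including their own. Then the algorithm learns $L$ with at most $\Delta+\tau$ equivalence queries and at most*

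$$\mu+(\Delta+\tau)\lceil\log m\rceil+2n\Delta$$

*membership queries. Every hypothesis has at most $n$ states, and $T_s$ has at most as many leaves as the target state reached by $s$ has guards.*

### B. A Strategy for Every Learnable Family

We cannot simply give the generator the labels $\mathrm{leaf}_s(b)$. A leaf may combine several guards, and it may split later.

Instead, we keep a weighted pool [7] of copies of the generator. Each copy guesses the true labels, a device used by Auer and Long [8]. Each also guesses how the local tree will develop. A plain vote would lose a factor $\log k$, so, following an idea of Bshouty et al. [9], we probe until the vote is nearly unanimous.

**Technical Description.** Number the leaves of $T_s$ in order of creation. At a split, one child keeps the old number and the other gets the next unused number.

A *$j$-plan* is a sequence of maps $\lambda_1,\dots,\lambda_j:[j]\to[j]$ in which $\lambda_i$ is obtained from $\lambda_{i+1}$ by replacing the value $i+1$ with a single value in $[i]$. It represents the guess that there are $j$ guards and that guard $a$ lies in leaf $\lambda_i(a)$ when the tree has $i$ leaves. There are at most $j^j(j-1)!\le j^{2j}$ such plans.

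An *expert* is a $j$-plan together with a sample $R$. Its *label* for $b$ is $\mathrm{gen}(R)(b)$, replaced by 1 if that value is outside $[j]$. When the tree has $i$ leaves, the expert *places* $b$ at the leaf obtained by applying $\lambda_i$ to this label. Experts with $j<i$ are deleted.

The strategy has an integer parameter $\kappa$. Put $\theta=2\lceil\sqrt\kappa\rceil$. Start with one expert for every $j$-plan with $j\le\kappa$, with empty sample and weight $(2j^2)^{-j}$. Let $W$ denote the current total weight.

To *penalize* an expert on $b$, replace it by $j$ experts with the same plan and samples $R\cdot(b,a)$, for $a\in[j]$. Each receives a fraction $1/(2\theta j)$ of its weight.

The *support* of a node for $b$ is the weight of the experts that place $b$ in its subtree. The strategy follows three rules.

1. While there are $b$ and $v$ such that both children of $v$ have support above $W/(2\theta)$ for $b$, probe $b$ at $v$. Penalize on $b$ the experts supporting the child that contradicts the answer.
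2. Propose the map that sends $b$ down the tree through the children of larger support, with ties broken towards child 0.
3. After a mistake on $b$, find $\mathrm{leaf}_s(b)$ and penalize on $b$ every expert that places it elsewhere. Return to rule 1 after each mistake or split.

The conditions in rules 1 and 2 are Boolean combinations of finitely many predicates, so the rules are effective.

**Lemma 2.** *Let the target have guards from a $t$-learnable family, and let $\kappa\ge k$. Started at any stage of the local tree, this strategy makes at most $7t$ mistakes and is charged at most $C_0t\kappa$ probes, where $C_0$ is an absolute constant.*

Together, the two lemmas give our main result.

**Theorem 1.** *Let $\mathcal G$ be $t$-learnable. SFAs with guards from $\mathcal G$ can be learned deterministically with*

$$O\big(nt(k+\log m)+kn^2\big)$$

*membership and equivalence queries, using hypotheses with at most $n$ states. The learner need not know $n$, $k$ or $m$. If it knows $k$, at most $8nt$ of its queries are equivalence queries.*

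## IV. Learning in Polynomial Time

### A. Efficient Guard Strategies

Some generators tolerate labels that become finer over time.

**Definition 2.** Fix a partition in $\mathcal G$ with at most $j$ blocks. Let $f_1,f_2,\dots$ be labellings that are constant on its blocks, each refining the previous one. Let $b_1,b_2,\dots$ be letters such that, for every $i$, the output of $\mathrm{gen}$ on

$$(b_1,f_i(b_1)),\dots,(b_{i-1},f_i(b_{i-1}))$$

disagrees with $f_i$ at $b_i$. The generator is *$t$-stable* if every such sequence of letters has length at most $t(j)$.

The counting argument in [1] implicitly uses a property of this kind, since its samples are labelled by hypothesis states, which may split later. Theorem 1 does not need stability. When stability holds, one copy of the generator can replace the pool.

If instead $\mathcal G$ is closed under merging blocks, we group the nodes of a local tree by age and use one generator per group. The group sizes follow the logarithmic method of Bentley and Saxe [10]. Small groups are rebuilt often, but the bottom-up probing finds their mistakes cheaply.

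Finally, in the model of [5] one is given a predicate learner that asks queries of its own. We attach one copy to each internal node and never restart it.

**Theorem 2.** *In each case below there is a learner whose hypotheses have at most $n$ states. Its running time is polynomial in the stated query bounds, $m$, the encoding length of the letters, and the time spent running the given generator or predicate learner and evaluating its predicates.*

*(a) With a $t$-stable generator, $O(nt)$ equivalence queries and $O(nt(k+\log m)+kn^2)$ membership queries suffice.*

*(b) If $\mathcal G$ is $t$-learnable and closed under merging blocks, $O(nkt\log(km)+kn^2)$ queries suffice.*

*(c) Suppose a deterministic algorithm learns every union of guards leaving a target state with at most $C_e\ge1$ equivalence queries and $C_m$ membership queries. Then $O(\Delta C_e)$ equivalence queries and $O(\Delta(C_m+C_e(k+\log m)+n))$ membership queries suffice.*

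### B. RE Filters and Intervals

Let $\mathcal S_r$ be the family of partitions in which one block contains all but at most $r$ letters. The regular expression (RE) filters of [1] have one large guard at each state and at most $l$ letters in each other guard. Their guards therefore lie in $\mathcal S_{lk}$.

**Lemma 3.** *The family $\mathcal S_r$ has a polynomial time $(2r+1)$-stable generator. The family of partitions of $[N]$ in which at most $r$ pairs of consecutive letters lie in different blocks has a polynomial time $(1+r+r\log N)$-stable generator.*

RE filters can thus be learned in polynomial time with $O(nlk(k+\log m)+kn^2)$ queries. The bound in [1] is $O(nlk(n+\log m))$.

## V. Lower Bounds

Let $\Sigma$ be infinite. Let $\mathcal C(n,k,r)$ be the class of languages accepted by SFAs with at most $n$ states, outdegree at most $k$, and guards from $\mathcal S_r$. Minimization preserves these conditions. By Lemma 3, our upper bounds apply to this class with $t=2r+1$.

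A learner should not profit from provoking long counterexamples. We therefore use teachers that return only counterexamples of length at most $m$, and that may instead *concede* an equivalence query. A concession counts as success for the learner. The learner's output is treated as a last equivalence query.

We say that learners *need $Q$ queries* if, for some distribution of targets and some such teacher, every randomized learner obtains a concession within $Q$ queries with probability at most $1/2$.

### A. Hypotheses of Polynomial Size

The term $nt\log m$ comes from hiding each relevant letter among many irrelevant ones.

For the term $ntk$, we use automata that compute a hash of one word and then undo the hash of another. A membership query tests for a collision, which is rare. A small hypothesis must confuse two words and hence predict a collision. The teacher can usually refute this prediction while revealing almost nothing. This is in the spirit of approximate fingerprints [12]. The hash uses iterated cubing in a binary field, as does the MiMC cipher [13].

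The same construction gives the term $kn^2$. That term does not depend on the complexity of the guards, and we include it to complete the bound.

**Theorem 3.** *For every integer $c\ge1$ there is a constant $C$ with the following property. Let $n\ge C$, $4\le k\le\min(n,r)$, $m\ge C\log n$ and $t=2r+1$. Learners for $\mathcal C(n,k,r)$ whose hypotheses have at most $n^c$ states need*

$$\Omega\big(nt(k+\log m)+kn^2\big)$$

*queries. The implied constant depends only on $c$. Running time and hypothesis guards are unrestricted.*

### B. Hypotheses of Unrestricted Size

The restriction on the number of states cannot be dropped, because a large hypothesis can take a majority vote over whole automata.

**Theorem 4.** *Given $n$ and $k$, SFAs with guards from a $t$-learnable family can be learned with*

$$O\big(nt\log(km)+nk\log n\big)$$

*equivalence queries of unrestricted size. Conversely, let $n\ge12$, $4\le k\le\min(n,r)$, $m\ge2\log n$ and $t=2r+1$. Then learners for $\mathcal C(n,k,r)$ need $\Omega(nt\log(km)+nk\log n)$ membership and equivalence queries, whatever their hypotheses.*

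## VI. Related Work

The model we study is that of Argyros et al. [1]. Drews and D'Antoni [14] developed a related learner based on partitioning functions. Irie, Waga and Suenaga [15] extended it to Mealy automata and bounded its equivalence queries from above and below. Argyros and D'Antoni [5] allowed the predicate learner to ask queries, and Chubachi et al. [16] carried their approach over to residual automata. Mens and Maler [17] and Hagedorn et al. [18] treat ordered alphabets. Fisman, Frenkel and Zilles [19] give a necessary condition for efficient query learning of SFAs. We know of no earlier matching bounds in terms of $n$, $k$, $t$ and $m$.

The closest precedent for our data structure is alphabet abstraction refinement, due to Howar, Steffen and Merten [20] and made state-local in [6]. There, a new letter is classified by querying the target. Here the hypothesis must classify all letters by explicit predicates. What we add is the means of learning those predicates as the trees grow, and the resulting optimal count.

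For ordinary automata, query lower bounds were given by Balcázar et al. [21] and by Kruger, Garhewal and Vaandrager [22]. Maass and Turán [11] showed that the VC dimension gives a lower bound on query complexity, and Lemma 4 below is a randomized form of their principle. The term $nk\log n$ in Theorem 4 reflects the known VC dimension of DFAs [23].

## VII. Conclusions and Future Work

A guard counterexample costs $O(k+\log m)$ queries on average, and a cost proportional to $n$ need only be paid once per transition. With polynomially many hypothesis states, the resulting total cannot be improved in general. It remains open whether the logarithmic loss in Theorem 2(b) can be removed in polynomial time. It would also be useful to measure the savings on deployed filters.

## Appendix

### A. Proofs for Sections III and IV

*Proof:* (of Lemma 1) Each split uses a suffix that separates two words sifting to the leaf being split. Hence access strings and witnesses continue to sift to their own leaves.

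It follows that distinct access strings reach distinct target states, and that distinct witnesses at $s$ lead to distinct successors. This proves the size claims. It also shows that the local trees have at most $\Delta$ leaves in total.

Cases 2 and 3 each add one local leaf, and there is one initially. They therefore occur at most $\Delta-1$ times. Including the final successful query, there are at most $\Delta+\tau$ equivalence queries. Each is followed by at most $\lceil\log m\rceil$ queries of binary search.

Apart from the $\mu$ charged probes, the remaining membership queries are as follows.

- Each occurrence of case 2 or 3 uses at most $k-1$ probes and the query $sa_\ell e$.
- Each witness word $sa_\ell$ only moves downwards in the global tree, so it uses at most $n-1$ queries during the whole run.
- Each access string uses one query to determine whether it is final.

Their total is at most $\Delta k+\Delta(n-1)+n\le2n\Delta$. ∎

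*Proof:* (of Lemma 2) Let the target state have $j$ guards, and let $f:\Sigma\to[j]$ number them. We have $j\le k\le\min(\kappa,t)$.

Fix any finite initial part of the execution. All letters of a guard sift to the same leaf. The history of the local tree is therefore described by a $j$-plan, in which we repeat the last map if fewer than $j$ leaves have appeared. Call an expert *faithful* if it has this plan and its sample is a mistake sequence for $f$.

Initially $W\le\sum_{i\ge1}2^{-i}=1$. Since $2\kappa^2\le\theta^4$, there is a faithful expert of weight $(2j^2)^{-j}\ge\theta^{-4t}$. Faithful experts are never deleted, because the tree has at most $j$ leaves.

An expert is penalized on $b$ only if it places $b$ at a wrong leaf. For a faithful expert this implies $\mathrm{gen}(R)(b)\ne f(b)$, so its replacement with sample $R\cdot(b,f(b))$ is faithful. By Definition 1 this happens at most $t$ times in succession. Each time, the weight is divided by $2\theta j\le\theta^3$. Thus, throughout,

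$$W\ge\theta^{-7t}.$$

No step increases $W$. A probe under rule 1 penalizes weight greater than $W/(2\theta)$, and at least half of that weight is lost. So $W$ is multiplied by at most $1-1/(4\theta)$, and there are at most $28t\theta\ln\theta=O(t\kappa)$ such probes.

Now consider a mistake on $b$. Let $v$ be the lowest common ancestor of $g_s(b)$ and $\mathrm{leaf}_s(b)$. The true leaf lies under the child of $v$ that rule 2 did not choose. Rule 1 had finished, so that child has support at most $W/(2\theta)$.

The unpenalized experts therefore have weight at most $W/(2\theta)$. The replacements of the others also have total weight at most $W/(2\theta)$. Each mistake thus divides $W$ by at least $\theta$, and there are at most $7t$ mistakes. Locating a mistake and then sifting its letter take at most $2k\le2\kappa$ probes. ∎

*Proof:* (of Theorem 1) If $k$ is known, take $\kappa=k$. Lemma 2 gives $\tau\le7nt$ and $\mu=O(ntk)$. Since $\Delta\le nk\le nt$, Lemma 1 gives both bounds.

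If $k$ is unknown, work in phases with $\kappa=1,2,4,\dots$. End a phase when either of the following occurs.

- Some strategy exceeds $7t(\kappa)$ mistakes or $C_0t(\kappa)\kappa$ probes in that phase.
- A counterexample longer than $2^\kappa$ arrives. This counterexample is discarded.

A new phase restarts the strategies but keeps all the trees.

By Lemma 2 the first event requires $\kappa<k$, and the second requires $\kappa<\log m$. Thus $\kappa$ never exceeds $2\max(k,\log m)$.

In every phase, each strategy makes $O(t)$ mistakes and is charged $O(t\kappa)$ probes. For $\kappa\ge k$ this is Lemma 2. For $\kappa<k$ it follows from the stopping rule, since $t(\kappa)\le t$ and the last step overshoots by at most one mistake and $2k\le2t$ probes. Each binary search in the phase costs at most $\kappa$ queries.

Summing over the phases, mistakes, charged probes and discarded counterexamples cost $O(nt(k+\log m))$ queries. The other costs in Lemma 1 are not repeated, since the trees are kept. They total $O(\Delta(n+\log m))$, which is $O(kn^2+nt\log m)$. ∎

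*Proof:* (of Theorem 2) In each case we describe a strategy and apply Lemma 1. The proposals are Boolean formulas of polynomial size in the predicates supplied. We allow empty guards in hypotheses, so no satisfiability tests are needed, and the time bounds follow from the descriptions.

(a) Store the letters on which mistakes occurred, labelled by their current leaves. Propose the generator's output on this sample, replacing labels that are not leaves by leaf 1. After a split, update each stored label with at most one probe.

The successive maps $\mathrm{leaf}_s$ are constant on guards and refine one another. Every mistake of the proposal is a mistake of the generator. By stability there are at most $t$ mistakes. Locating and sifting them costs at most $2tk$ probes, and relabelling costs at most $tk$. Stability implies learnability, so again $\Delta\le nt$.

(b) Number the internal nodes of the local tree in order of creation. When there are $j$ of them, divide $[j]$ into consecutive intervals whose sizes are the powers of two in the binary expansion of $j$, largest first. An interval that leaves this decomposition never returns. At most $k/2^i$ intervals of size $2^i$ ever occur.

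For each current interval $J$, run a copy of the generator on the labelling

$$f_J(b)=\big(L(sbe_v)\big)_{v\in J}.$$

This labelling does not change. Its level sets arise by merging guards, so its mistake sequences have length at most $t$. Propose the map that sifts by the predicted bits, reading malformed labels as all zeros.

A mistake $(b,v)$ shows that the copy for the interval $J\ni v$ mislabels $b$. Find $f_J(b)$ with $|J|$ probes and add the pair to that copy's sample.

All internal nodes below $v$ are younger than $v$, and the intervals after $J$ have total size less than $|J|$. Locating $v$ therefore took fewer than $2|J|$ probes. Summing over interval sizes gives at most $2kt$ mistakes and $3kt(1+\log k)$ probes per state.

(c) For each internal node $v$ of a local tree, run a copy of the predicate learner with target $X_v$. Answer its membership queries by probes, and suspend it at each equivalence query. Propose the map that sifts by the pending conjectures.

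A mistake $(b,v)$ makes $b$ a valid counterexample for the copy at $v$. There are fewer than $\Delta$ copies in all, so $\tau\le\Delta C_e$ and $\mu\le\Delta(C_m+kC_e)$. ∎

*Proof:* (of Lemma 3) Both generators keep the labels of sample letters, so the letters in Definition 2 are distinct. On the empty sample they return a constant labelling.

For $\mathcal S_r$, give every other letter a most frequent label of the sample. At most $r$ mistakes occur outside the large block. Once the sample has $r+1$ letters from the large block, their common label is the unique most frequent one under any relabelling allowed by Definition 2. No further mistake then occurs in that block.

For $[N]$, give each letter the label of a nearest sample letter. Call a pair of consecutive letters in different blocks a *boundary*. At any mistake after the first, a boundary lies between the new letter and the nearest sample letter used to label it.

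Consider the shortest interval that encloses this boundary and has sample letters as endpoints. Either this interval now exists for the first time, or its length falls to at most half of what it was. Each boundary therefore accounts for at most $1+\log N$ mistakes. ∎

### B. Proofs for Section V

A class *shatters* a set of words if every assignment of bits to these words is realized by some language in the class.

**Lemma 4.** *If a class shatters $D$ words of length at most $m$, then learners for it need $\lfloor D/12\rfloor$ queries.*

*Proof:* Fix a language $L_y$ for each assignment $y\in\{0,1\}^D$, and choose $y$ uniformly. The teacher concedes if the hypothesis errs on fewer than $D/4$ of the $D$ words. Otherwise it returns a uniformly random one of those on which the hypothesis errs.

Fix the learner's coins. To a sequence $T$ of answers with $a$ membership answers and $b$ counterexamples, assign $\nu(T)=2^{-a}D^{-b}$. These values sum to at most 1 over the possible sequences of any given length $j$. For every $y$, the probability of such a sequence is at most $(4/D)^b\le4^j\nu(T)$.

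The sequence $T$ determines the next query. By Hoeffding's inequality, a fixed hypothesis earns a concession for at most a fraction $e^{-D/8}$ of all $y$. The probability of a concession at query $j+1$ is therefore at most $4^je^{-D/8}$. The sum over $0\le j<\lfloor D/12\rfloor$ is less than $1/3$, because $(\ln4)/12<1/8$. ∎

**Lemma 5.** *Let $n\ge12$, $4\le k\le\min(n,r)$ and $m\ge2\log n$. Then $\mathcal C(n,k,r)$ shatters sets of words of length at most $m$ having sizes $\Omega(nr\log m)$, $\Omega(nr\log k)$ and $\Omega(nk\log n)$.*

*Proof:* Let $w$ be the largest power of two with $w\le n/3$. Each automaton starts with a complete binary tree of nonfinal states over the letters $0,1$. The tree has $w$ leaves, addressed by words $x$ of length $\log w$. Unspecified transitions go to a rejecting sink. This uses $2w$ states.

For the first set, let $a=\lfloor\log m\rfloor$. Fix $r$ disjoint lists of $2^a$ letters, each indexed by $\{0,1\}^a$. At each leaf, choose one letter from each list to lead to an accepting sink, and let all other letters loop.

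For a leaf $x$, a list, and a position $j\in[a]$, form the word consisting of $x$ followed by the letters of that list whose index has $j$-th bit 1. Its length is at most $\log w+m/2\le m$. It is accepted exactly when the chosen letter's index has $j$-th bit 1. These $wra$ words are shattered.

For the other sets, take $\sigma\le r$ and a power of two $d$ with $2\le d\le w$. Add $d$ states named by the bit strings of length $\log d$. The letter 0 rotates the string, and a state is final when its first bit is 1. At each leaf, send each of $\sigma$ fixed letters $b$ to an arbitrary one of these states.

The $w\sigma\log d$ words $xb0^j$, for $0\le j<\log d$, are shattered and have length at most $2\log w\le m$. The outdegree is at most $\max(3,\min(\sigma,d)+1)$.

For the second set, take $\sigma=r$ and the largest admissible $d\le k-1$. For the third, take $\sigma=k-1$ and $d=w$. ∎

**Lemma 6.** *Let $h,\sigma\ge1$, let $w=2^\rho$ with $\rho$ odd, and let $d$ be a power of two with $11\cdot3^h\le d\le w$. Consider SFAs with $2(h+1)w+1$ states, outdegree at most $\min(\sigma,d)+3$, and guards from $\mathcal S_{\sigma+2}$. For $m\ge2(h+1)(\rho+1)$, learners for their languages whose hypotheses have fewer than $w^h$ states need $\Omega(\sigma wd/3^h)$ queries.*

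*Proof:* **The targets.** Let $\mathbb F=\mathbb F_2(\gamma)$ be the field with $w$ elements, divided into *cells* of size $d$. Take letters $0,1,\#$ and a set $B$ of $\sigma$ further letters. For each $b\in B$, choose independently and uniformly a permutation $\pi_b$ of $\mathbb F$ that maps every cell to itself.

A *route* is a word

$$u=u_0\,b\,u_1\#u_2\#\cdots\#u_h,\qquad u_i\in\{0,1\}^*,\quad b\in B.$$

Its value $\mathrm{val}(u)$ is computed from $0\in\mathbb F$ by reading its letters in order. A bit $\beta$ acts by $x\mapsto\gamma x+\beta$, the letter $b$ acts by $\pi_b$, and $\#$ acts by $x\mapsto x^3$. All these maps are bijections. For cubing, this holds because $3\nmid2^\rho-1$.

Write $\overleftarrow{u}$ for the reversal of $u$. The target is

$$L_\pi=\{\,u\,\#\,\overleftarrow{u'}: u,u'\text{ are routes and }\mathrm{val}(u)=\mathrm{val}(u')\,\}.$$

To accept it, use $h+1$ copies of $\mathbb F$, one for each segment $u_i$, to compute $\mathrm{val}(u)$. On the middle $\#$, pass this value unchanged to $h+1$ further copies, which apply the inverse maps while reading $\overleftarrow{u'}$. Accept at 0 in the last copy. All other transitions lead to a rejecting sink. This automaton has the stated size, outdegree and guards.

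Call $(b,x)\in B\times\mathbb F$ a *slot*, with *content* $\pi_b(x)$. A route $u$ uses one slot, determined by $u_0$ and $b$. Its value is $P_u(\pi_b(x))$, where $P_u$ is a polynomial of degree $3^{h-1}$ that permutes $\mathbb F$ and does not depend on $\pi$.

**Many routes share each slot.** The bit strings of length $\rho$ induce exactly the maps $x\mapsto\gamma^\rho x+a$ with $a\in\mathbb F$. Thus every slot is used by a route with $|u_0|=\rho$. Fixing such $u_0b$ and varying $u_1,\dots,u_h\in\{0,1\}^\rho$ gives $w^h$ *standard routes* for the slot.

Their polynomials are distinct, by induction on the number of segments. The case of one segment is clear. For the inductive step, suppose

$$\gamma^\rho P^3+a=\gamma^\rho P'^3+a',$$

where $P,P'$ come from the preceding segments. They have the same positive degree and the same leading coefficient $\xi$. The product $(P-P')(P^2+PP'+P'^2)$ is constant. Its second factor is nonconstant, since its top coefficient is $3\xi^2=\xi^2\ne0$. Hence $P=P'$ and $a=a'$.

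**Collisions are rare.** The teacher keeps a *record* of exposed slots and their contents. A *group* consists of the $d$ slots belonging to one letter and one cell. The teacher ensures that each group is either fully exposed or has fewer than $d/2$ exposed slots.

Call a pair of routes *settled* if both of its slots are exposed, or if the routes have the same slot and the same polynomial. The record determines whether a settled pair has equal values. Call all other pairs *open*.

If $\pi$ is uniform among the choices that agree with the record, then every open pair satisfies

$$\Pr[\mathrm{val}(u)=\mathrm{val}(u')]\le p:=3^h/d. \tag{2}$$

To see this, suppose first that the slots differ. One of them is unexposed. After conditioning on the content of the other, its content is uniform on at least $d/2$ values, and at most one of these gives equality.

If the slots coincide, that slot is unexposed and $P_u\ne P_{u'}$. At most $3^{h-1}$ of its more than $d/2$ equally likely contents give equality. This proves (2).

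**The teacher.** To *test* an open pair is to check whether its values are equal. Equality is a *hit*, and inequality is a *miss*. After a hit, the teacher exposes the slots of the pair. It then fully exposes every group with at least $d/2$ exposed slots.

Completing a group at most doubles its number of exposed slots. So after $j$ hits, at most $4j$ slots are exposed. Put $K=\sigma w/4$. An unexposed slot exists until the $K$-th hit.

A membership query on $u\#\overleftarrow{u'}$ with $(u,u')$ open is answered by a test. The answers to all other membership queries are determined by the record.

On an equivalence query $H$, the teacher proceeds as follows, making all choices in a fixed order.

1. If at least $K$ hits have occurred, concede. Otherwise take the standard routes of an unexposed slot.
2. If $H$ rejects $u\#\overleftarrow{u}$ for one of them, return that word. It belongs to every $L_\pi$.
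3. Otherwise, since $H$ has fewer than $w^h$ states, two distinct standard routes $u,u'$ lead it to the same state. It accepts $u'\#\overleftarrow{u'}$, and hence also $u\#\overleftarrow{u'}$. Test the open pair $(u,u')$. On a miss, return $u\#\overleftarrow{u'}$. On a hit, go back to step 1.

All counterexamples are valid and have length at most $2(h+1)(\rho+1)$. Each query causes at most one miss. A concession within $Q$ queries therefore requires $K$ hits among the first $Q+K$ tests.

**Counting hits.** Fix the learner's coins and a set $I\subseteq[Q+K]$ of size $K$. Consider a modified interaction in which tests with index outside $I$ are declared misses without consulting $\pi$. Tests with index in $I$ are performed, and the interaction stops if one misses. It also stops if the learner violates the size limit.

For any history of this interaction that has not stopped, the choices of $\pi$ producing it are exactly those that agree with its record. Indeed, the only information read from $\pi$ consists of exposed contents and hits, and each hit is implied by the contents it exposes.

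Thus (2) applies at every test with index in $I$. The probability that all $K$ of these tests occur and hit is at most $p^K$.

If the first $K$ hits of the real interaction have index set $I$, the two interactions coincide up to the last of those hits. A union bound over $I$ now gives

$$\Pr[\text{concession within }Q\text{ queries}]\le\binom{Q+K}{K}p^K\le\left(\frac{ep(Q+K)}{K}\right)^K.$$

We have $ep\le e/11<1/4$. The right side is therefore at most $2^{-K}$ whenever

$$Q\le\frac{K}{4ep}=\frac{\sigma wd}{16e\,3^h}.\qquad∎$$

*Proof:* (of Theorem 3) It suffices to prove each of the three terms separately, since the largest is at least a third of their sum. Lemmas 4 and 5 give $\Omega(nt\log m)$.

Put $h=c+1$. Let $w=2^\rho$ be largest subject to $\rho$ being odd and $2(h+1)w+1\le n$. Then $w=\Theta(n)$, with constants depending on $c$. For $C$ large enough,

$$w^h>n^c,\qquad w\ge11\cdot3^h,\qquad 2(h+1)(\rho+1)\le m.$$

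Take $\sigma=r-2$, and let $d$ be the largest power of two that is at most $\min(k-3,w)$. Then $d=\Theta(k)$. If $d\ge11\cdot3^h$, the targets of Lemma 6 lie in $\mathcal C(n,k,r)$ and give $\Omega(ntk)$. Otherwise $k$ is bounded in terms of $c$, and $\Omega(ntk)$ follows from $\Omega(nt\log m)$.

Finally, take $\sigma=k-3$ and $d=w$. These targets also lie in $\mathcal C(n,k,r)$, and Lemma 6 gives $\Omega(kn^2)$. ∎

*Proof:* (of Theorem 4) The lower bound follows from Lemmas 4 and 5.

For the upper bound, let an expert consist of a set of final states in $[n]$, a table $\eta:[n]\times[k]\to[n]$, and samples $R_1,\dots,R_n$. It defines an SFA with initial state 1 that moves from $q$ on $b$ to $\eta(q,\mathrm{gen}(R_q)(b))$. Labels outside $[k]$ are read as 1.

Start with all $(2n^k)^n$ experts that have empty samples, with equal weights summing to 1. Submit their weighted majority, which is an SFA by the product construction.

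On a counterexample $z$, replace each expert that errs on $z$ by $k|z|$ experts, one for each position $i$ and label $a\in[k]$. The replacement appends $(z_i,a)$ to $R_q$, where $q$ is the state in which the expert reads $z_i$. It receives a fraction $1/(2k|z|)$ of the expert's weight. If $z$ is empty, delete the erring experts. They held at least half of the weight, so the total is multiplied by at most $3/4$.

Number the target's states, starting with the initial state, and let $f_q:\Sigma\to[k]$ number the guards at $q$. Call an expert faithful if its table and final states agree with the target and each $R_q$ is a mistake sequence for $f_q$. One of the initial experts is faithful.

If a faithful expert errs on $z$, there is a first position at which it uses a wrong label. Its replacement for that position and the correct label is faithful. This happens at most $nt$ times in succession. After $j$ counterexamples, therefore,

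$$(2n^k)^{-n}(2km)^{-nt}\le(3/4)^j,$$

which gives $j=O(nt\log(km)+nk\log n)$. ∎
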